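\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\term}{\mathcal{T}}

\begin{document}
\title{The Speed of Max-Consensus Over\\ Noisy Fading Wireless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast max-consensus can be reached over a wireless channel with interference, unknown fading, and receiver noise. The agents are synchronized, anonymous, and full-duplex. They hold $B$-bit states and know a bound $n$ on their number, but not the topology. Fading is i.i.d.\ Rayleigh or Rician, and the signal-to-noise ratio is fixed but arbitrary. Let $v\in(0,1]$ be the speed at which one bit can be relayed reliably along a line of agents. For bidirectional networks of diameter $D$, $B=n^{o(1)}$, and any fixed $\varepsilon>0$, we give a randomized protocol that reaches max-consensus with high probability in $(1+\varepsilon)D/v+n^{o(1)}$ iterations. The factor $1/v$ is optimal. In unit disk networks, the additive term is polynomial in $B\log n$. Directed networks behave differently: for large $n$ and $9\le D\le n^{1/6}$, the worst-case time over strongly connected networks is $\Theta(D\log n)$ for binary states.
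\end{abstract}

\section{Introduction}
In a max-consensus problem, every agent of a network starts with an \emph{information state}, and all agents have to learn the largest one by talking to their neighbors. If every link is a perfect wire, the maximum advances by one hop per iteration, and the convergence time is at most the diameter $D$, see~\cite{nejad}.

Wireless links share a medium. Serving $n$ agents one after the other multiplies the convergence time by $n$, which has motivated protocols that use the broadcast and superposition properties of the channel, see~\cite{iutzeler,molinari18}. Molinari, Agrawal, Sta\'nczak, and Raisch~\cite{source} show that superposition can be used even if the fading coefficients are unknown. Their protocol converges in finite time on every strongly connected network. Its speed is assessed by simulation, the receivers are assumed to be noiseless, and the noisy channel is left as future work.

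Noise has been treated in several related settings. \cite{scalable} handles star networks with a noiseless downlink and combines $c$ prearranged stars by $c^2$ executions; \cite{bjelakovic} adds fading to this scheme. Noisy or failing links without interference are considered in~\cite{lari,stich}. For arbitrary topologies with interference, \cite{agl} makes protocols based on on-off signals robust at the price of a factor $O(\log n)$, which leads to a term of order $D\log n$. The reason for this factor is that a single false alarm, anywhere in the network, spreads like a true maximum.

On a line of agents, the factor can be avoided. One bit can be relayed at a positive speed, called the \emph{information velocity}, see~\cite{rs,ling,multiletter}. The general coding theorem of~\cite{rs}, however, assumes separate links and loses the logarithm of the maximum degree. For noiseless bidirectional radio networks with collisions, local preprocessing gives broadcast in time $O(D\log n/\log D+\log^{O(1)}n)$, and $O(D+\log^{O(1)}n)$ under a growth condition, see~\cite{hw,cd,davies}. These bounds do not identify a leading constant.

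This paper determines the worst-case speed of max-consensus when interference, fading, and noise are all present. For $B$-bit states, $B\le n$, and under Assumption~\ref{as:model} below, the results are as follows.
\begin{itemize}
\item[(i)] In every bidirectional network, max-consensus is achieved with probability at least $1-1/n$ within
\[
(1+\varepsilon)\,D/v+2^{O(\sqrt{\log n\,\log(2B\log n)})}
\]
iterations, where $v$ is the information velocity of the line (Theorem~\ref{th:main}). No smaller factor than $1/v$ is possible. Thus, when $D$ dominates the additive term, the line is the slowest network to first order, whatever the degrees and the amount of interference.
\item[(ii)] In networks of known polynomial growth, including unit disk networks of any density, the additive term is polynomial in $B\log n$.
\item[(iii)] In strongly connected directed networks, the factor $\log n$ is unavoidable. For large $n$ and $9\le D\le n^{1/6}$, binary max-consensus takes $\Theta(D\log n)$ iterations in the worst case (Theorem~\ref{th:directed}). Without noise, $D$ iterations suffice.
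\end{itemize}
All times include the set-up of the protocol. The results are asymptotic, and we do not obtain a closed form for $v$.

Section~\ref{sec:system} describes the system and its communication primitives. Bidirectional networks are treated in Section~\ref{sec:bi} and directed networks in Section~\ref{sec:dir}. Section~\ref{sec:concl} concludes.

\subsection{Notation}
A network is a strongly connected directed graph $(\mathcal N,\mathcal A)$ without loops, and $N_i=\{j\mid(j,i)\in\mathcal A\}$ is the set of agents that $i$ hears. The network is \emph{bidirectional} if $\mathcal A$ is symmetric. The length of a shortest path from $i$ to $j$ is $\dist(i,j)$, and $\ball(i,r)=\{j\mid\dist(j,i)\le r\}$. The transpose of a vector $a$ is $a^{\top}$, total variation distance is $\TV$, and $\log$ has base $2$. Unless stated otherwise, constants $C$ and constants in $O(\cdot)$ depend only on the channel and on $\varepsilon$.

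\section{System Description}
\label{sec:system}
\subsection{Max-Consensus with Finite Precision}
There are at most $n$ agents, $n\ge2$. Agent $i$ starts with $x_i(0)\in\{0,\dots,2^B-1\}$, where $1\le B\le n$, and has state $x_i(k)$ after iteration $k$. Real states in a compact interval are covered by rounding them to $B$ bits. Let $x^*=\max_ix_i(0)$. An agent with state $x^*$ is called \emph{maximal}. A protocol \emph{achieves max-consensus in $T$ iterations with error $\eta$} if, for all initial states,
\[
\Pr\big[\,x_i(k)=x^*\ \ \forall i\in\mathcal N,\ \forall k\ge T\,\big]\ge1-\eta .
\]

\subsection{Noisy Wireless Multiple Access Channel}
In iteration $k\ge1$, agent $j$ transmits $\omega_j(k)\in[0,P]^m$, and agent $i$ receives
\begin{equation}
\label{eq:wmac}
z_i(k)=\sum_{j\in N_i}\xi_{ij}(k)\,\omega_j(k)+\nu_i(k).
\end{equation}
Here, $P>0$ and $m\ge1$ are fixed. The scheme of~\cite{source}, in which a data signal and a dummy signal share a fading coefficient, corresponds to $m=2$ and $\nu_i(k)=0$.

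\begin{assumption}
\label{as:model}$ $
\begin{itemize}
\item[(A1)] The coefficients $\xi_{ij}(k)>0$ are independent copies of a Rayleigh or Rician variable $\xi$. Their realizations are unknown to the agents.
\item[(A2)] The vectors $\nu_i(k)$ are centered Gaussian with covariance $\sigma^2I$, $\sigma>0$, independent of each other and of the fading.
\item[(A3)] The agents start together, are synchronized, and can receive while they transmit.
\item[(A4)] All agents run the same program, with independent private randomness. They know $n$, $B$, and the law of the channel.
\end{itemize}
\end{assumption}

\subsection{Benchmark: The Line}
Consider agents $0,\dots,h$ on a bidirectional line with channel~\eqref{eq:wmac}. In this subsection, the agents may know their positions. Let $t(h,\eta)$ be the least number of iterations in which a bit can be conveyed from agent $0$ to agent $h$, with error probability at most $\eta$ for both of its values.

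\begin{definition}
The information velocity is $v=1/\theta$, where
\[
\theta=\sup_{0<\eta<1/2}\ \liminf_{h\to\infty}\ \frac{t(h,\eta)}{h}.
\]
\end{definition}
Since signals travel at most one hop per iteration, $\theta\ge1$.

\begin{proposition}
\label{pr:converse}
For every $\varepsilon>0$, there are $\eta>0$ and $D_0$ such that max-consensus with error $\eta$ on a line of diameter $D\ge D_0$ needs at least $(1-\varepsilon)D/v$ iterations.
\end{proposition}
\begin{proof}
Give agent $0$ the state $0$ or $1$ and all others the state $0$. Max-consensus conveys this bit to agent $D$, so it takes at least $t(D,\eta)$ iterations. The claim follows from the definition of $\theta$, which is finite by the next lemma.
\end{proof}

The next lemma shows that long messages and high reliability cost almost no speed. Its proof adapts the recursive majority scheme of~\cite{ling} to a line on which neighbors interfere.

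\begin{lemma}
\label{le:line}
We have $v>0$, and $v\to1$ as $\sigma\to0$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, there is an $h=O(B\log^5(B/\delta))$ such that $B$ bits can be conveyed over $h$ hops in at most $(\theta+\varepsilon)h$ iterations, with error probability at most $\delta$.
\end{lemma}
\begin{proof}
Call a one-bit protocol on $h$ hops an \emph{$(h,c,w,\eta)$-scheme} if it lasts $ch$ iterations, errs with probability at most $\eta$, and agent $j$ neither transmits nor listens outside the window $[jc-w,jc+w]$. Here, $w\ge c$ is an integer. Any protocol of duration $t$ is a scheme with $w=t$. We use two operations.

First, \emph{chaining} $r$ copies, each starting where and when the previous one ends, gives an $(rh,c,w,r\eta)$-scheme. Second, copies that are started $4w$ iterations apart on the same line do not interact and have independent errors, because their windows at equal or adjacent agents are disjoint.

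Chain $18$ copies, run the result three times at spacing $4w$, and take the majority. This gives a scheme with parameters
\begin{equation}
\label{eq:boost}
\Big(18h,\ c+\frac{4w}{9h},\ 9w,\ 972\eta^2\Big).
\end{equation}
In this step, $w/h$ is halved and $972\eta$ is squared.

Start from a protocol with $h_1$ hops, duration $c_1h_1$, and error at most $1/(1944r)$. Chain $r$ copies, so that $w/h=c_1/r$, and apply~\eqref{eq:boost} $j$ times. The result has $c\le c_1(1+1/r)$, $w/h\le c_1/r$, and error at most $2^{-2^j}$. Take the least $j$ with $2^{-2^j}\le\delta/B^2$. Finally, chain $B$ copies and send the $B$ bits at spacing $4w$. The line now has
\[
h=18^jBrh_1\le Brh_1\big(2\log(B^2/\delta)\big)^5
\]
hops. The duration is at most $c_1(1+5/r)h$, and the error is at most $\delta$.

Letting $\delta\to0$ with $B=1$ shows that $\theta\le c_1(1+5/r)$. One hop with enough repetitions is a valid starting protocol for $r=1$, so $\theta<\infty$. For any $r$ and sufficiently small $\sigma$, we can take $h_1=c_1=1$, so $\theta\to1$. For the last claim, take $r=\lceil10(\theta+1)/\varepsilon\rceil$ and a starting protocol with $c_1\le\theta+\varepsilon/2$.
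\end{proof}

\subsection{Communication System}
The following primitives use superposition. In a \emph{round}, some agents \emph{signal}, and each agent $i$ has to find out whether any agent of $\ball(i,1)$ does.

\begin{proposition}
\label{pr:round}
In any network, a round can be carried out in $\lambda=O(\log(1/\delta))$ iterations, with error probability at most $\delta$ at each agent.
\end{proposition}
\begin{proof}
Signaling agents transmit $(P,\dots,P)$, and the others are silent. If no neighbor of $i$ signals, the first entry of $z_i(k)$ is positive with probability $1/2$. Otherwise, as the coefficients are positive, this probability is at least its value for one signaling neighbor, which is a constant above $1/2$. The claim follows from Hoeffding's inequality.
\end{proof}

The second primitive combines broadcast authorizations, as in~\cite{source}, with the well-known bitwise computation of a maximum, see, e.g.,~\cite{abari}.

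\begin{proposition}[Slow step]
\label{pr:slow}
In a bidirectional network, $3B$ correct rounds suffice to make all neighbors of maximal agents maximal. No state decreases or exceeds $x^*$.
\end{proposition}
\begin{proof}
Each agent uses its state at the start of the step and is initially authorized. The bits are processed from the most significant one, with two rounds per bit. First, the authorized agents whose bit is $1$ signal. Then, all agents that have detected a signal repeat it. An agent with bit $0$ that detects the repetition loses its authorization.

By induction, authorized agents at distance at most $2$ agree on all processed bits. Hence, a maximal agent never loses its authorization, and at the end all authorized agents in a set $\ball(i,1)$ hold the same state. In $B$ further rounds, they signal the bits of this state. Agent $i$ reads this state or $0$, and adopts it if it exceeds its own.
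\end{proof}

The third primitive is a superimposed code~\cite{ks}.

\begin{proposition}[List exchange]
\label{pr:list}
Let each agent submit a set of $\ell$-bit words, and let $q\ge1$. After $O(q^2\ell)$ correct rounds, agent $i$ knows whether more than $q$ distinct words were submitted in $\ball(i,1)$. If not, it knows all of them. The implied constant is absolute.
\end{proposition}
\begin{proof}
Assign to each word a random subset of $\lceil e(q+1)^2\ell\rceil$ rounds, with density $1/(q+1)$. A given subset is covered by $q$ given others with probability at most $e^{-(q+1)\ell}$. By a union bound, there is an assignment in which this never happens; fix one. Agents signal in the rounds of their words, and agent $i$ lists the words in all of whose rounds it detects a signal. The list contains every word submitted in $\ball(i,1)$, and no other word if there are at most $q$ of them.
\end{proof}

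\section{Max-Consensus in Bidirectional Networks}
\label{sec:bi}
\subsection{Key idea}
Slow steps tolerate any amount of interference. The protocol of Lemma~\ref{le:line} is fast, but it needs a path whose surroundings are silent. We therefore select a sparse family of shortest paths, called \emph{highways}, and use slow steps to get on and off them. The selection follows the sampling hierarchies used for near-additive spanners~\cite{ep,tz} and starts from an independent set, as in~\cite{davies}.

The highways cannot simply take turns, because each must run at almost full speed. Start delays, as in packet routing~\cite{lmr}, are not enough either: messages that travel in opposite directions along a corridor meet whatever their delays. We use the fact that two shortest paths can only run parallel or opposite to each other. Delays remove the parallel conflicts, and each opposite conflict costs a bounded wait.

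\subsection{Protocol Design}
Fix $\varepsilon\in(0,1]$, an integer $K\ge1$, and a real $\kappa\ge2$. Put $\delta=n^{-c_0-7}$, where $c_0\ge2$ is the absolute constant of Lemma~\ref{le:setup} below. Take $h$ and $\lambda$ from Lemma~\ref{le:line} and Proposition~\ref{pr:round}, and define
\begin{align*}
s&=\lceil9\kappa\ln n\rceil, & \chi&=Ks^2,\\
H&=\lceil9\chi/\varepsilon\rceil, & \Pi&=3\chi+1,\\
\Lambda&=6B\lambda(\lceil1/\varepsilon\rceil+1), & \alpha&=(1+\varepsilon)^2(\theta+\varepsilon),
\end{align*}
as well as
\begin{align*}
U&=\alpha(\Pi+1)Hh+h\Lambda+1,\\
\Gamma&=\lceil17K(\Lambda+\alpha)/\varepsilon\rceil,\\
L_l&=\Gamma^l\,\lceil(U+3\Lambda+2\alpha)/\varepsilon\rceil,\qquad 0\le l<K.
\end{align*}
Let $R=7L_{K-1}$ and $b=2B\log n$. Since $h=O(b^5)$, $\Lambda=O(b)$, and $\chi=O(K\kappa^2b^2)$,
\begin{equation}
\label{eq:R}
R\le\kappa^4(Kb)^{CK}.
\end{equation}
The values of $K$ and $\kappa$ will be chosen such that
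\begin{itemize}
\item[(G)] no ball of radius $R$ contains more than $\kappa^K$ pairwise non-adjacent agents.
\end{itemize}
Until the proof of Theorem~\ref{th:main}, we assume that (G) holds, that $R\le n$, and that all rounds and all executions of the protocol of Lemma~\ref{le:line} are correct.

\subsubsection{Highways}
Let $\term_0$ be a maximal independent set. For $0\le l<K-1$, each member of $\term_l$ joins $\term_{l+1}$ independently with probability $1/\kappa$. Members of $\term_l$ are \emph{terminals of level $l$}. Such a terminal $a$ is \emph{good} if
\[
|\term_l\cap\ball(a,7L_l)|\le s .
\]
A \emph{pair of level $l$} is an ordered pair of distinct good terminals of level $l$ at distance at most $2L_l$. For each pair, one shortest path is chosen as its \emph{highway}. Two paths \emph{touch} if they contain agents at distance at most $1$.

\begin{proposition}
\label{pr:sparse}
A highway of level $l$ touches at most $\chi$ highways of levels $l$ and above. For every agent $i$, at most $\chi$ pairs have a shortest path that meets $\ball(i,2)$.
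\end{proposition}
\begin{proof}
Let $X$ be a set of agents with mutual distances at most $3L_{l'}$. Consider the pairs of level $l'$ with a shortest path meeting $X$, and let $a$ be a terminal of one of them. All their terminals lie in $\ball(a,7L_{l'})$. As $a$ is good, there are at most $s^2$ such pairs. Apply this to the agents within distance $1$ of the given highway, for $l'\ge l$, and to $X=\ball(i,2)$, for all $l'$.
\end{proof}

Put $\rho_0=1$ and $\rho_l=8L_{l-1}$ for $l\ge1$. Note that $2\rho_l\le L_l$.

\begin{proposition}
\label{pr:rank}
With probability at least $1-n^{-4}$, every agent is, for some $l<K$, within distance $\rho_l$ of a good terminal of level $l$.
\end{proposition}
\begin{proof}
For $l<K-1$, a ball containing more than $s$ members of $\term_l$ misses $\term_{l+1}$ with conditional probability at most $(1-1/\kappa)^s\le n^{-9}$. By (G), the number of members of $\term_{K-1}$ in a ball of radius $R$ is, given $\term_0$, binomial with mean at most $\kappa$. It exceeds $s\ge6\kappa$ with probability at most $2^{-s}\le n^{-9}$. Exclude these events for the at most $nK\le n^2$ balls $\ball(a,7L_l)$.

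Every agent is within distance $\rho_0$ of $\term_0$. Suppose that it is within distance $\rho_l$ of a terminal of level $l$ that is not good. Then $l<K-1$, and the agent is within distance $\rho_l+7L_l\le\rho_{l+1}$ of $\term_{l+1}$. The claim follows by induction.
\end{proof}
The least such $l$ is called the \emph{rank} of the agent.

\subsubsection{Timetables}
After a set-up period, every $(\lceil1/\varepsilon\rceil+1)$-th iteration is reserved for an ongoing sequence of slow steps. The other iterations are called \emph{fast}. They are grouped into \emph{phases}, each as long as the protocol of Lemma~\ref{le:line}, and $H+9\chi$ consecutive phases form a \emph{frame}.

A highway $\pi=(i_0,\dots,i_\ell)$ has the \emph{legs} $(i_{gh},\dots,i_{(g+1)h})$, $0\le g<\lfloor\ell/h\rfloor$. Leg $g$ belongs to \emph{section} $\lfloor g/H\rfloor$. A \emph{timetable} for $\pi$ consists of an offset $o_\pi$ modulo $\Pi$ and of numbers $\varphi_\pi(g)\in\{1,\dots,H+9\chi\}$ that increase strictly within each section. Leg $g$ is \emph{operated} in phase $\varphi_\pi(g)$ of every frame whose index is congruent to $o_\pi+\lfloor g/H\rfloor$ modulo $\Pi$.

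When a leg is operated, its first agent sends its current state by the protocol of Lemma~\ref{le:line}. The last agent adopts this state if it exceeds its own. Agents on no operated leg are silent in fast iterations.

Timetables are \emph{compatible} if distinct touching legs are never operated together. A leg is a shortest path, so it has no arcs between non-consecutive agents. Under compatible timetables, an operated leg therefore sees exactly the channel of an isolated line. The interruptions for slow steps do not matter, because the channel is memoryless.

\begin{lemma}
\label{le:timetable}
Let some highways have compatible timetables, and let a further highway $\pi$ touch at most $\chi$ of them. Then $\pi$ has a timetable compatible with theirs. It can be computed from the timetables of the touching highways and the list of touching legs.
\end{lemma}
\begin{proof}
Touching legs of $\pi$ itself lie in the same section or in adjacent sections. They are operated in different phases or different frames under any timetable.

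Let $\pi'$ be a scheduled highway, and let leg $g_0$ of $\pi$ touch leg $g_0'$ of $\pi'$. Consider any other touching legs $g$ and $g'$. Both highways are shortest paths, so the distances between the two contacts, measured along $\pi$ and along $\pi'$, differ by at most $2$. Dividing by $h$ and allowing for the positions within the legs gives
\[
\big|\,|g-g_0|-|g'-g_0'|\,\big|\le4 .
\]
Hence, every touching pair $(g,g')$ satisfies one of
\begin{align}
|(g-g')-(g_0-g_0')|&\le4,\label{eq:par}\\
|(g+g')-(g_0+g_0')|&\le4.\label{eq:opp}
\end{align}

Since $H\ge9$, the difference $\lfloor g/H\rfloor-\lfloor g'/H\rfloor$ takes at most three values under~\eqref{eq:par}. Thus, at most three offsets $o_\pi$ put a pair of type~\eqref{eq:par} into a common frame. As $\Pi>3\chi$, we can choose an offset that avoids this for all $\pi'$.

Now fix a section of $\pi$, and go through the phases of one of its frames in order. Give the current phase to the first unassigned leg $g$ of the section, unless a scheduled leg touching $g$ is operated in this phase. In that case, the phase is \emph{blocked}.

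A highway $\pi'$ can block only through pairs of type~\eqref{eq:opp}. The legs $g'$ concerned lie among $H+8$ consecutive legs, hence in at most three consecutive sections. As $\Pi\ge3$, at most one of these sections is operated in the present frame. From one phase blocked by $\pi'$ to the next, $g'$ therefore increases strictly, while $g$ does not decrease. By~\eqref{eq:opp}, $\pi'$ blocks at most nine phases. All legs of the section are thus assigned within $H+9\chi$ phases.
\end{proof}

\subsubsection{Set-up}
It remains to build these objects without knowledge of the topology.

\begin{lemma}
\label{le:setup}
There is an absolute constant $c_0$ such that, with probability at least $1-3n^{-4}$, the agents construct the terminals, the highways, and compatible timetables within $R^{c_0}$ iterations.
\end{lemma}
\begin{proof}
Each agent draws a label of $\lceil6\log n\rceil$ random bits. The labels are distinct except with probability $n^{-4}$.

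\emph{Terminals.} Undecided agents draw fresh random priorities of $O(\log n)$ bits. They run the elimination of Proposition~\ref{pr:slow} without the repetition round, so that it acts at distance $1$. If the priorities are distinct, the survivors are pairwise non-adjacent and include all local maxima. The survivors join $\term_0$ and signal, whereupon they and their neighbors retire. As in Luby's algorithm, this removes at least half of the remaining edges in expectation~\cite{luby,metivier}. After $O(\log n)$ repetitions, $\term_0$ is a maximal independent set, except with probability $n^{-4}$. The sets $\term_l$ are then sampled locally.

\emph{Distances.} For each $l$ and $t=1,\dots,7L_l$, agent $i$ either learns $\term_l\cap\ball(i,t)$ or learns that this set has more than $s$ members. To this end, agents submit their sets for radius $t-1$ to a list exchange with $q=s$. Agents whose set was too large signal in one extra round instead. Afterwards, each terminal knows whether it is good, and the procedure is repeated with this bit attached to the labels. Now every good terminal knows its pairs. Moreover, an agent $i$ within distance $2L_l$ of a good terminal $a$ knows $\dist(i,a)$, because $\ball(i,2L_l)\subseteq\ball(a,7L_l)$.

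\emph{Paths.} All highways are grown in parallel, one hop at a time. Let the current end of the path for the pair $(a,a')$ be at distance $t$ from $a'$. It finds, bit by bit, the largest label among its neighbors at distance $t-1$ from $a'$. For each bit, it submits $(l,a,a',t)$ and the prefix found so far. Every such neighbor whose label continues this prefix with $1$ answers with the word $(l,a,a')$. Identical answers count as one word, so $q=\chi$ suffices by Proposition~\ref{pr:sparse}. The end then passes the list of labels on the path to the chosen neighbor. The completed list is passed back along the path.

\emph{Timetables.} The levels are treated in decreasing order, with $\lceil28\chi\ln n\rceil$ trials each. In a trial, the first agent of each unscheduled highway of the current level marks it with probability $1/(2\chi)$. The record of a highway consists of its level, labels, mark, and timetable, if any. It is passed along the highway. Each agent then submits the records of the highways through it, together with its positions on them. A shortest path has at most three agents in a set $\ball(i,1)$, so $q=3\chi$ suffices. What the agents of a highway have heard is concatenated and passed back to its first agent.

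A marked highway that touches no other marked highway now chooses its timetable by Lemma~\ref{le:timetable} and passes it along. The lemma applies by Proposition~\ref{pr:sparse}. An unscheduled highway succeeds with probability at least $1/(4\chi)$ per trial. There are at most $Kn^2\le n^3$ highways, so all succeed except with probability $n^{-4}$.

The quantities $K$, $\chi$, $H$, $\Pi$, $\lambda$, and $\log n$ are at most $R$. Hence, the number of exchanges, their word lengths, and their durations are bounded by absolute powers of $R$. All of them are fixed in advance.
\end{proof}

\subsection{Convergence Time}
After the set-up, states never decrease and never exceed $x^*$. It therefore suffices to follow the value $x^*$.

\begin{proposition}
\label{pr:times}
After the set-up, $x^*$ crosses any arc within $\Lambda$ iterations and any highway of length $\ell$ within $\alpha\ell+U$ iterations.
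\end{proposition}
\begin{proof}
Any $\Lambda$ consecutive iterations contain a complete slow step. On a highway, $x^*$ waits at most $\Pi$ frames for a frame of section $0$ and then crosses one section per frame. This takes at most $\Pi+1+\ell/(Hh)$ frames in total. A frame has at most $(1+\varepsilon)(\theta+\varepsilon)Hh$ fast iterations, and $t$ fast iterations pass within $(1+\varepsilon)t+1$ iterations. Fewer than $h$ hops remain, and slow steps cover them.
\end{proof}

\begin{lemma}
\label{le:travel}
Suppose that every agent has a rank. Then an agent at distance $d$ from an initially maximal agent is maximal at most $(\alpha+3\varepsilon)d+R$ iterations after the set-up.
\end{lemma}
\begin{proof}
A \emph{segment} is a sequence of consecutive agents of a shortest path. We say that it has \emph{cost} at most $t$ if, whenever its first agent is maximal, all neighbors of its last agent are maximal $t$ iterations later. Define $E_{-1}=0$ and
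\[
E_l=(\Gamma+2)E_{l-1}+2\rho_l(\Lambda+\alpha)+U+\Lambda .
\]
We show by induction that a segment of $r\le L_l$ agents, all of rank at most $l$, has cost at most $\alpha r+E_l$.

Let $i$ and $j$ be its first and last agents of rank $l$, if there are any. Let $a$ and $a'$ be good terminals of level $l$ within distance $\rho_l$ of $i$ and $j$, respectively. Then
\[
\dist(a,a')\le\dist(i,j)+2\rho_l\le2L_l ,
\]
so either $a=a'$ or a highway leads from $a$ to $a'$. Using the route $i,a,a',j$ and Proposition~\ref{pr:times}, the part from $i$ to $j$ has cost at most
\[
\alpha\,\dist(i,j)+2\rho_l(\Lambda+\alpha)+U+\Lambda .
\]
If $l=0$, this part is the whole segment. Otherwise, the remaining agents have rank below $l$ and form at most two segments. They can be split into at most $\Gamma+2$ segments of at most $L_{l-1}$ agents each. Adding the costs completes the induction.

Put $e_l=E_l/L_l$. Then $e_0\le\varepsilon$ and, for $l\ge1$,
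\[
e_l\le\Big(1+\frac2\Gamma\Big)e_{l-1}+\frac{17(\Lambda+\alpha)}{\Gamma}
\le\Big(1+\frac2\Gamma\Big)e_{l-1}+\frac\varepsilon K .
\]
Hence, $e_{K-1}\le2\varepsilon(1+2/\Gamma)^K\le3\varepsilon$. Split the first $d$ agents of a shortest path of length $d$ into at most $d/L_{K-1}+1$ segments of at most $L_{K-1}$ agents. Their costs add up to at most $(\alpha+3\varepsilon)d+3\varepsilon L_{K-1}$.
\end{proof}

A network has \emph{growth exponent} $\gamma\in\mathbb N$ if every ball of radius $r$ contains at most $(2r+1)^\gamma$ pairwise non-adjacent agents. By an area argument, planar unit disk networks have growth exponent $2$.

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:model} hold, let $1\le B\le n$ and $b=2B\log n$, and fix $\varepsilon\in(0,1]$. There is a protocol that achieves max-consensus with error $1/n$ in
\[
(1+\varepsilon)\,\frac Dv+2^{O(\sqrt{\log n\,\log b})}
\]
iterations on every bidirectional network with at most $n$ agents and diameter $D$. The agents need not know $D$. On networks with a known growth exponent $\gamma$, the additive term can be replaced by $b^{O(1)}$, where the exponent also depends on $\gamma$.
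\end{theorem}
\begin{proof}
For general networks, take
\[
K=\big\lceil\sqrt{\log n/\log b}\,\big\rceil,\qquad\kappa=\max\{2,n^{1/K}\}.
\]
Then (G) holds because $\kappa^K\ge n$. Since $K\le b$ and $\log b=O(\log n)$, \eqref{eq:R} gives $\log R=O(\sqrt{\log n\log b})$.

For growth exponent $\gamma$, take $K=4\gamma+1$ and $\kappa=(3(Kb)^{CK})^\gamma$, with $C$ from~\eqref{eq:R}. Then $(2R+1)^\gamma\le\kappa^{4\gamma+1}$, so (G) holds, and $R=b^{O(1)}$.

If $R\le n$, the agents carry out the set-up and then run the slow steps and the timetables. If $R>n$, they run slow steps only, which takes at most $D\Lambda\le R^2$ iterations. In both cases, they freeze their states after $n$ slow steps. By then, all agents are maximal, unless an error has occurred.

There are at most $n(n^{c_0}+3n^2)\le n^{c_0+3}$ decisions in rounds and at most $n^3$ operations of legs. Given that nothing has failed before, each fails with probability at most $\delta=n^{-c_0-7}$. Together with Proposition~\ref{pr:rank} and Lemma~\ref{le:setup}, the total failure probability is at most $6n^{-4}\le1/n$.

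If nothing fails, Lemma~\ref{le:travel} bounds the convergence time by $(\alpha+3\varepsilon)D+R+R^{c_0}$. Since $\alpha+3\varepsilon\le(1+10\varepsilon)\theta$, replacing $\varepsilon$ by $\varepsilon/10$ gives the claim.
\end{proof}

\begin{corollary}
Let $T^*$ be the least time in which some protocol achieves max-consensus with error $1/n$ on all bidirectional networks with at most $n$ agents and diameter at most $D<n$. If $n\to\infty$ and $\log D/\sqrt{\log n\log b}\to\infty$, then
\[
T^*=(1+o(1))\,D/v .
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:main} and Proposition~\ref{pr:converse}.
\end{proof}

\subsection{Comparison with the standard approach}
The time-division benchmark of~\cite{source} spends $n$ slots per hop, even without noise. Making every round reliable, as in~\cite{agl}, spends order $\log n$ iterations per hop. The protocol above spends $(1+\varepsilon)/v$ iterations per hop, independently of $n$, $B$, and the degrees. By Lemma~\ref{le:line}, $1/v$ tends to one at high signal-to-noise ratio, which is the value for perfect wires. The price is the additive term, whose constants we have not optimized.

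\section{Max-Consensus in Directed Networks}
\label{sec:dir}
\subsection{Key idea}
In Section~\ref{sec:bi}, an agent learns from its neighbors that it lies on a highway. Over one-way links, it may be unable to learn this in time. We construct a network in which the maximum has to pass along a chain of relays, each of which is heard together with a large crowd. Until it has listened to an informed predecessor for order $\log n$ iterations, a relay behaves almost like a member of its crowd. During this time, its signal is hidden by the fading of the other signals. The argument resembles privacy amplification by shuffling~\cite{shuffle}.

The hiding effect is quantified first. It holds whatever the crowd transmits.

\begin{lemma}
\label{le:mask}
For every $W\ge1$, there is a function $F\ge0$ of $a_0,\dots,a_W\in[0,P]^m$ with the following properties.
\begin{itemize}
\item[(a)] Let $Y=\sum_{u=1}^W\xi_ua_u+\nu$, with fading and noise as in~\eqref{eq:wmac}. For every $\zeta\ge0$, the laws of $Y$ and $Y+\zeta a_0$ are at distance at most $C\zeta F$ in total variation.
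\item[(b)] If $a_0,\dots,a_W$ are random and exchangeable, then $\E F^2\le C/W$.
\end{itemize}
\end{lemma}
\begin{proof}
The density $\psi(x)=2\sin^2(\pi x)$ on $[1,2]$ has Fisher information $4\pi^2$. The density of $\xi$ is at least $p\psi$ for some $p\in(0,1)$. We can therefore generate the coefficients by putting each $u\in\{1,\dots,W\}$ into a set $S$ independently with probability $p$, drawing $\xi_u$ from $\psi$ if $u\in S$, and drawing it from the residual law otherwise. Define
\[
M=I+\sum_{u\in S}a_ua_u^{\top},\qquad F^2=\E_S\big[a_0^{\top}M^{-1}a_0\big].
\]

(a) Condition on $S$ and on the coefficients outside $S$, and put $y=\zeta M^{-1}a_0$. Adding $a_u^{\top}y$ to each $\xi_u$, $u\in S$, and adding $y$ to $\nu$ adds $My=\zeta a_0$ to $Y$. Shifting a continuously differentiable density $f$ by a vector $\Delta$ changes it in total variation by at most
\[
\frac12\int|\Delta^{\top}\nabla f|\le\frac12\Big(\int_{f>0}\frac{(\Delta^{\top}\nabla f)^2}{f}\Big)^{1/2}.
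\]
For the joint density of $(\xi_u)_{u\in S}$ and $\nu$, the last integral is
\[
4\pi^2\sum_{u\in S}(a_u^{\top}y)^2+\frac{\|y\|^2}{\sigma^2}
\le C\,y^{\top}My=C\zeta^2a_0^{\top}M^{-1}a_0 .
\]
Averaging over the conditioning and applying Jensen's inequality proves (a).

(b) Put $\bar M=M+a_0a_0^{\top}$. Since $\bar M\preceq(1+mP^2)M$,
\[
a_0^{\top}M^{-1}a_0\le(1+mP^2)\,a_0^{\top}\bar M^{-1}a_0 .
\]
For fixed $S$, the terms $a_u^{\top}\bar M^{-1}a_u$, $u\in S\cup\{0\}$, have equal expectations. Their sum is $\operatorname{tr}(I-\bar M^{-1})\le m$. Finally, $\E[1/(|S|+1)]\le1/(p(W+1))$.
\end{proof}

\subsection{Network Construction}
Let $9\le D\le n^{1/6}$, with $n$ large. Put
\begin{gather*}
d=\Big\lfloor\frac{D-1}{2}\Big\rfloor\ge4,\qquad W=\lfloor n^{4/5}\rfloor,\\
\tau=\Big\lfloor\frac{\sigma^2\ln W}{20mP^2\,\E\xi^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{\tau d}{4}\Big\rfloor .
\end{gather*}
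The network has a ring of \emph{layers} $V_j$, indexed modulo $\tau d$, with $W$ agents each. Every agent of $V_j$ hears all of $V_{j-1}$. The congruences below are modulo $d$.

For each $j$, there is a \emph{relay} $r_j$. If $j\equiv0$, it is one of the agents of $V_j$ and is called an \emph{exit}. Otherwise, it is an additional agent, which also hears all of $V_{j-1}$. There is one further agent, the \emph{hub}, which hears everybody. Finally, each relay $r_j$ has one incoming \emph{private arc}. It comes from the hub if $j\equiv1$ and from $r_{j-1}$ otherwise.

The hub reaches every relay within $d$ hops, and every layer within $d$ further hops from an exit. The network is thus strongly connected, with diameter at most $2d+1\le D$. It has at most $\tau d(W+1)+1\le n$ agents. The hub starts with a bit $\beta$, and all other agents start with $0$.

Let $\zeta_j(k)$ be the fading coefficient of the private arc into $r_j$, and let $\zeta$ be the collection of these coefficients. Define $t_j=0$ for $j\equiv1$. For $j\not\equiv0$, put $t_{j+1}=t_j+\tau$ if
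\begin{equation}
\label{eq:window}
\sum_{k=t_j+1}^{t_j+\tau}\zeta_j(k)^2\le2\tau\,\E\xi^2 ,
\end{equation}
and $t_{j+1}=t_j$ otherwise. Call $\zeta$ \emph{typical} if $t_j\ge T$ for all $j\equiv0$.

\begin{proposition}
\label{pr:typical}
The collection $\zeta$ is typical with probability $1-O(1/\tau)$.
\end{proposition}
\begin{proof}
The time $t_j$ depends only on earlier arcs of the same chain. Given these, \eqref{eq:window} fails with probability at most $C/\tau$, by Chebyshev's inequality. If an exit has $t_j<T$, then fewer than $d/4$ of the $d-1$ tests on its chain succeed, so at least $d/2$ fail. For large $n$, this has probability at most $2^d(C/\tau)^{d/2}\le(4C/\tau)^2$. There are $\tau$ exits.
\end{proof}

\subsection{Convergence Time}
Fix any protocol, condition on a typical $\zeta$, and consider iterations $1,\dots,T$. The \emph{gated system} $\mathsf G$ runs the same protocol, but the private arc into each $r_j$ is absent in the iterations $k\le t_j$. In $\mathsf G$, no exit ever hears its private arc. The layers then hear only each other, and their behavior does not depend on $\beta$.

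\begin{lemma}
\label{le:gated}
For typical $\zeta$ and either value of $\beta$, the joint laws of all private randomness and all received signals in the true system and in $\mathsf G$ satisfy
\[
\TV\le C\,W^{-9/20}\sum_j\sum_{k\le T}\zeta_j(k).
\]
\end{lemma}
\begin{proof}
Given the past, the transmitted signals are determined, and the received signals of different agents are independent. In iteration $k$, their conditional laws in the two systems differ only at the relays $r_{j+1}$ with $j\not\equiv0$ and $k\le t_{j+1}$. Such a relay hears $V_j$ in both systems, and it hears $r_j$ only in the true one.

Let $F_{j,k}$ be the function of Lemma~\ref{le:mask}, evaluated at $a_0=\omega_{r_j}(k)$ and at the signals that $V_j$ transmits in iteration $k$. Couple the two systems optimally, iteration by iteration, until they first differ. By Lemma~\ref{le:mask}(a),
\begin{equation}
\label{eq:chain}
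\TV\le C\sum_{j\not\equiv0}\ \sum_{k\le\min\{t_{j+1},T\}}\zeta_{j+1}(k)\,\E_{\mathsf G}F_{j,k}.
\end{equation}

Fix $j$ and $k$ as in this sum. Let $\mathsf G_j$ be the system $\mathsf G$ with the private arc into $r_j$ removed at all times. In $\mathsf G_j$, the $W+1$ agents of $V_j\cup\{r_j\}$ have the same initial state and hear exactly $V_{j-1}$. Up to iteration $T$, the signals of $V_{j-1}$ depend only on the randomness, fading, and noise at the agents of $V_{j-1},\dots,V_{j-T}$. These layers do not include $V_j$, because $T<\tau d$. Given the signals of $V_{j-1}$, the $W+1$ agents are therefore independent and identically distributed. By Lemma~\ref{le:mask}(b),
\begin{equation}
\label{eq:exch}
\E_{\mathsf G_j}F_{j,k}^2\le C/W .
\end{equation}

Let $Z$ be the likelihood ratio of $\mathsf G$ with respect to $\mathsf G_j$ for the private randomness, the fading coefficients, and the received signals before iteration $k$. Given the past and the fading, the two systems differ only in the mean of the Gaussian vector $z_{r_j}(t)$, for $t_j<t<k$. The shift has squared norm at most $mP^2\zeta_j(t)^2$. The corresponding factor of $Z$ thus has conditional second moment at most $\exp(mP^2\zeta_j(t)^2/\sigma^2)$.

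If $t_{j+1}=t_j$, there is no such $t$, and $Z=1$. Otherwise, \eqref{eq:window} holds. In both cases,
\begin{equation}
\label{eq:lr}
\E_{\mathsf G_j}Z^2\le\exp\big(2\tau mP^2\,\E\xi^2/\sigma^2\big)\le W^{1/10}.
\end{equation}
By~\eqref{eq:exch}, \eqref{eq:lr}, and the Cauchy--Schwarz inequality,
\[
\E_{\mathsf G}F_{j,k}=\E_{\mathsf G_j}[ZF_{j,k}]\le C\,W^{-9/20}.
\]
Inserting this into~\eqref{eq:chain} proves the lemma.
\end{proof}

\begin{theorem}
\label{th:directed}
Let Assumption~\ref{as:model} hold, and let $B=1$. There are constants $c,C>0$ and $n_0$, depending only on the channel, with the following properties.
\begin{itemize}
\item[(a)] For $n\ge n_0$ and $9\le D\le n^{1/6}$, there is a strongly connected network with at most $n$ agents and diameter at most $D$ on which no protocol achieves max-consensus with error $1/3$ in $cD\log n$ iterations.
\item[(b)] Some protocol achieves max-consensus with error $1/n$ in $CD\log n$ iterations on every strongly connected network with at most $n$ agents and diameter at most $D$.
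\end{itemize}
\end{theorem}
\begin{proof}
(a) Take the network above and an agent $i\in V_1$. For typical $\zeta$, the law of $x_i(T)$ in $\mathsf G$ does not depend on $\beta$. Apply Lemma~\ref{le:gated} for both values of $\beta$, average over $\zeta$, and use Proposition~\ref{pr:typical}. In the true system, the laws of $x_i(T)$ for $\beta=0$ and $\beta=1$ are then at distance
\[
O\big(1/\tau+\tau^2d^2W^{-9/20}\big).
\]
This tends to zero, since $\tau=\Theta(\log n)$, $d^2\le n^{1/3}$, and $W^{9/20}=\Theta(n^{0.36})$. For one value of $\beta$, we thus have $x_i(T)\ne\beta$ with probability at least $1/2-o(1)$. Finally, $T=\Omega(D\log n)$.

(b) Run $n$ rounds of Proposition~\ref{pr:round} with $\delta=n^{-3}$. Agents with state $1$ signal, and agents that detect a signal adopt the state $1$. With probability at least $1-1/n$, all decisions are correct, and consensus holds from round $D$ on.
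\end{proof}

\begin{remark}
Part (a) carries over to every $B\ge1$. As the network does not depend on the protocol, the agents may know the graph, as long as they do not know their positions in it. The bound also holds for protocols that must work under every assignment of distinct labels from $\{1,\dots,n^3\}$, because random labels are distinct with probability $1-o(1)$. It concerns a network that starts without prior coordination and says nothing about later executions on the same network.
\end{remark}

\section{Conclusion}
\label{sec:concl}
The effect of receiver noise on max-consensus over fading channels depends on whether links are bidirectional. If they are, a maximum of $n^{o(1)}$ bits crosses any unknown network at a speed arbitrarily close to that of one bit on an isolated line, up to an additive delay of $n^{o(1)}$. In directed networks with $9\le D\le n^{1/6}$, noise costs a factor of order $\log n$ in the worst case, already for binary states.

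We have not determined the value of $v$, the smallest possible additive term, or the time needed in directed networks for large $B$ or $D>n^{1/6}$. Asynchronous operation, the other question raised in~\cite{source}, is not addressed here.

\begin{thebibliography}{99}
\bibitem{nejad} B. M. Nejad, S. A. Attia, and J. Raisch, ``Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies,'' in \emph{Int. Symp. Information, Communication and Automation Technologies}, 2009.
\bibitem{iutzeler} F. Iutzeler, P. Ciblat, and J. Jakubowicz, ``Analysis of max-consensus algorithms in wireless channels,'' \emph{IEEE Trans. Signal Process.}, vol. 60, no. 11, 2012.
\bibitem{molinari18} F. Molinari, S. Sta\'nczak, and J. Raisch, ``Exploiting the superposition property of wireless communication for max-consensus problems in multi-agent systems,'' arXiv:1805.06724, 2018.
\bibitem{source} F. Molinari, N. Agrawal, S. Sta\'nczak, and J. Raisch, ``Max-consensus over fading wireless channels,'' arXiv:2005.05629, 2020.
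\bibitem{scalable} N. Agrawal, M. Frey, and S. Sta\'nczak, ``A scalable max-consensus protocol for noisy ultra-dense networks,'' arXiv:1903.02885, 2019.
\bibitem{bjelakovic} I. Bjelakovi\'c, M. Frey, and S. Sta\'nczak, ``Distributed approximation of functions over fast fading channels with applications to distributed learning and the max-consensus problem,'' arXiv:1907.03777, 2019.
\bibitem{lari} E. Lari \emph{et al.}, ``Distributed maximum consensus over noisy links,'' arXiv:2403.18509, 2024.
\bibitem{stich} K. Stich, B. Perner, F. Laue, T. Reissland, and N. Franchi, ``Convergence time distributions for max-consensus over unreliable networks,'' arXiv:2604.16069, 2026.
\bibitem{agl} Y. Ashkenazi, R. Gelles, and A. Leshem, ``Noisy beeping networks,'' arXiv:1909.06811, 2019.
\bibitem{rs} S. Rajagopalan and L. J. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. STOC}, 1994.
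\bibitem{ling} Y. H. Ling and J. Scarlett, ``Simple coding techniques for many-hop relaying,'' \emph{IEEE Trans. Inf. Theory}, 2022, arXiv:2112.07120.
\bibitem{multiletter} ``A multi-letter characterization of information velocity,'' arXiv:2612.28000, 2026.
\bibitem{hw} B. Haeupler and D. Wajc, ``A faster distributed radio broadcast primitive,'' in \emph{Proc. PODC}, 2016.
\bibitem{cd} A. Czumaj and P. Davies, ``Exploiting spontaneous transmissions for broadcasting and leader election in radio networks,'' arXiv:1703.01859, 2017.
\bibitem{davies} P. Davies, ``Uniting general-graph and geometric-based radio networks via independence number parametrization,'' arXiv:2303.16832, 2023.
\bibitem{abari} O. Abari, H. Rahul, and D. Katabi, ``Over-the-air function computation in sensor networks,'' arXiv:1612.02307, 2016.
\bibitem{ks} W. Kautz and R. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, no. 4, 1964.
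\bibitem{ep} M. Elkin and D. Peleg, ``$(1+\epsilon,\beta)$-spanner constructions for general graphs,'' \emph{SIAM J. Comput.}, vol. 33, no. 3, 2004.
\bibitem{tz} M. Thorup and U. Zwick, ``Spanners and emulators with sublinear distance errors,'' in \emph{Proc. SODA}, 2006.
\bibitem{lmr} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol. 14, no. 2, 1994.
\bibitem{luby} M. Luby, ``A simple parallel algorithm for the maximal independent set problem,'' \emph{SIAM J. Comput.}, vol. 15, no. 4, 1986.
\bibitem{metivier} Y. M\'etivier, J. M. Robson, N. Saheb-Djahromi, and A. Zemmari, ``An optimal bit complexity randomized distributed MIS algorithm,'' \emph{Distrib. Comput.}, vol. 23, 2011.
\bibitem{shuffle} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, ``Amplification by shuffling: From local to central differential privacy via anonymity,'' in \emph{Proc. SODA}, 2019.
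\end{thebibliography}
\end{document}
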